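# Orlicz–Wasserstein with Switches: A Superpolylogarithmic Barrier for Kernels and Sketches on the Planar Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the Orlicz–Wasserstein (OW) distance between measures on a graph can be replaced by a kernel, an embedding or a short sketch. For the $1$-Wasserstein distance, random trees give all three with a logarithmic loss. Much of the work on scalable transport seeks a comparable surrogate for superlinear costs. We prove that none exists, even on the $n\times n$ grid. Let $\Phi$ be an $N$-function such that $\Phi(t)/t^p$ is nondecreasing for some $p>1$. We show that approximating OW within a factor $\exp(c\sqrt{\log n})$ requires $\exp(c\sqrt{\log n})$ bits of communication, where $c>0$ depends only on $p$. In particular, the planar $2$-Wasserstein distance has no embedding into $L^1$ or Hilbert space with polylogarithmic distortion. It also has no sketch or streaming algorithm with polylogarithmic size and approximation. The earlier lower bounds for this distance were at most logarithmic. The proof uses the mass of the measures to build a planar network of switches, and shows that every sketch loses a constant factor at each level of the network.

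## 1 Introduction

Images, documents and persistence diagrams are often compared by optimal transport. This costs one optimization problem per pair, and the resulting kernels are in general indefinite. One therefore looks for a surrogate that maps each measure to a feature vector once and then compares the features by a simple formula. For the $1$-Wasserstein distance $\mathcal W_1$ this works well. Random trees give an embedding into $L^1$ with logarithmic distortion, and with it positive definite kernels, short sketches and streaming algorithms [6, 9, 10].

In this work, we ask whether the same is possible for the Orlicz–Wasserstein distance [18], which includes $\mathcal W_p$ for $p>1$. Sobolev transport [14] and its Orlicz version [13] were designed as scalable surrogates on a graph. Le, Nguyen, Hino and Fukumizu [15] added a generalized Sobolev integral probability metric with Musielak regularization (GSI-M). They relate it to OW when the graph is a tree and $\Phi(t)=t$, and note that no relation is known on general graphs.

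These surrogates are norms of $\mu-\nu$, so they cannot follow $\mathcal W_p$ closely: moving mass $\varepsilon$ across a unit edge gives distance $\varepsilon^{1/p}$. Nonlinear features can remove this obstacle. On a path, for example, the quantile function embeds $\mathcal W_2$ isometrically into Hilbert space. The question is therefore whether *any* feature map achieves a polylogarithmic loss on general graphs. Known lower bounds [2, 3, 4] leave this possible. We show that it is impossible, already in the plane.

**Contribution.** We have three contributions.

- We prove a communication lower bound of $\exp(c\sqrt{\log n})$ bits for approximating OW on the grid within a factor $\exp(c\sqrt{\log n})$. It applies to $\mathcal W_p$ for every fixed $p>1$, and to both exponential $N$-functions used in [15].
- We deduce the same barrier for kernels, for embeddings into $L^1$ and $L^2$, for Musielak formulas of at most quadratic growth, for streaming algorithms, and for persistence diagrams.
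- We introduce *switching networks*. They exploit a property that $\mathcal W_1$ lacks: mass shared by the two measures makes transport cheaper, and it can be rearranged at small cost.

**Organization.** We fix notations in §2. In §3 we state the lower bound and describe the switching networks. We derive the consequences in §4 and conclude in §5. Auxiliary results and full proofs are in the Appendix.

## 2 Backgrounds and Notations

**Graph and measures.** Let $\mathbb G_n$ be the $n\times n$ grid graph with unit edges, and let $d$ be its graph metric. Replacing $d$ by the Euclidean metric changes all distances below by a factor of at most $\sqrt2$. Let $\mathcal P_s(\mathbb G_n)$ be the set of measures $\frac1s\sum_{i=1}^s\delta_{x_i}$, where the $x_i$ are nodes and repetitions are allowed. We call the $x_i$ *particles*.

**A family of convex functions.** An $N$-function is a strictly increasing convex function $\Phi:[0,\infty)\to[0,\infty)$ for which $\Phi(t)/t$ tends to $0$ at $0$ and to $\infty$ at $\infty$. We say that $\Phi$ has *lower type* $p$ if $\Phi(t)/t^p$ is nondecreasing. The function $t^p$ has lower type $p$. The functions $e^t-t-1$ and $e^{t^2}-1$ have lower type $2$.

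**Orlicz–Wasserstein.** With $\pi$ ranging over the couplings of $\mu$ and $\nu$, define
$$
\mathcal{OW}_\Phi(\mu,\nu):=\inf\Big\{r>0:\ \min_\pi\sum_{x,y}\pi(x,y)\,\Phi\big(d(x,y)/r\big)\le1\Big\}.
$$
For $\Phi(t)=t^p$, this is $\mathcal W_p$.

**Musielak norm.** For a measure $\lambda$, a positive weight $\hat w$, and a strictly increasing convex function $\Psi$ with $\Psi(0)=0$, define
$$
\|f\|_{L_\Psi^{\hat w}}:=\inf\Big\{r>0:\ \int\hat w\,\Psi(|f|/r)\,d\lambda\le1\Big\}.
$$

**Protocols.** Alice holds $\mu$ and Bob holds $\nu$. They share random bits, have unlimited computing power, and may interact. A protocol must answer correctly with probability at least $2/3$ on every input that satisfies the promise. Its answer is part of its transcript.

**Further notations.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with elements represented in $(-\pi,\pi]$. For $u:\mathbb Z_3^I\to\mathbb C$, we write $\|u\|^2$ for the average of $|u|^2$. The map $S_i$ adds $1$ to coordinate $i$.

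## 3 The Lower Bound and the Switching Approach

**Theorem 3.1 (Lower bound).** *For every $p>1$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\Phi$ be an $N$-function of lower type $p$, and put*
$$
D:=\exp\big(c\sqrt{\log n}\big).
$$
*Then there are $s\le n$ and $r>0$ such that every protocol that distinguishes*
$$
\mathcal{OW}_\Phi(\mu,\nu)\le r\qquad\text{from}\qquad\mathcal{OW}_\Phi(\mu,\nu)\ge Dr
$$
*for $\mu,\nu\in\mathcal P_s(\mathbb G_n)$ uses at least $D$ bits.*

**Remark 3.2.** Some growth condition is necessary. For $\Phi(t)=(1+t)\log(1+t)-t$, OW on $\mathcal P_s(\mathbb G_n)$ is within a factor $O(\log s)$ of $\mathcal W_1$, so a constant number of bits gives a polylogarithmic approximation. When $\Phi$ grows like a power above $2$, or faster, the hardness of sketching $\ell_q$ for $q>2$ [5] already gives an obstruction. The new range of the theorem is growth of order $1<p\le2$, which includes $\mathcal W_2$.

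The construction starts from a simple fact. Moving one particle across an empty segment of length $\ell$ costs $\ell^p$. If the segment is divided into $J$ equal parts by other particles, each particle can advance one step, at total cost $\ell^pJ^{1-p}$. Such a chain acts as a bridge, and it can be closed by gathering its particles at one end. We first study networks of these bridges abstractly.

**Definition 3.3 (Cell).** Let $R=302$. A *cell* has vertices $v_0,\dots,v_R$ and a positive integer *capacity*. For $1\le e\le R$, *slot* $e$ is the pair $(v_{e-1},v_e)$. For $1\le e\le R-1$, there is a *bridge* from $v_{e-1}$ to $v_{e+1}$, which *spans* slots $e$ and $e+1$.

The cell has a *state* $\sigma\in\mathbb Z_3$. Slot $e$ is *reversed* if $2\le e\le R-1$ and $e\equiv\sigma\pmod 3$. A bridge is *open* if it spans a reversed slot, and *closed* otherwise.

**Definition 3.4 (Switching network).** A *network* is a graph with two terminals $z_0,z_1$. A network of level $0$ is a single edge, called a *gap*. A network of level $l\ge1$ consists of cells in parallel, each with $v_0=z_0$ and $v_R=z_1$, in which every slot is filled with a network of level $l-1$.

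Let $V$ be the vertex set of a network, and let $\Sigma$ be the set of assignments of states to its cells at all levels. A *configuration* is a pair $(\sigma,m)\in\Sigma\times\mathbb Z^V$, where $m$ records the mass at each vertex.

**Moves and schemes.** Fix $\eta>0$, and let $q_i$ be the capacity of cell $i$. There are three kinds of *moves*, each with a *price*.

- A *gap move* transfers $t\ge1$ units across one gap. Its price is $t$.
- A *bridge move* on a nonempty set $I$ of cells transfers $q_i$ units forward across every open bridge of every $i\in I$. Its price is $\sum_{i\in I}q_i$.
- A *flip* of cell $i$ replaces $\sigma$ by $S_i\sigma$. Its price is $q_i/\eta$.

Each move $M$ is a bijection of $\Sigma\times\mathbb Z^V$ of the form $(\sigma,m)\mapsto(\sigma_M,m+b_M(\sigma))$, and it preserves total mass. A *scheme* assigns rates $\rho_M\ge0$ to finitely many moves. Its price is $\sum_M\rho_M\operatorname{price}(M)$.

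We say that a scheme *certifies* a function $\psi$ on $\mathbb T$ if, for all $\varphi\in\mathbb T^V$ and all $u:\Sigma\to\mathbb C$,
$$
\sum_M\rho_M\,\mathbb E_\sigma\big|u(\sigma)-e^{\mathrm i\langle\varphi,b_M(\sigma)\rangle}u(\sigma_M)\big|^2\ \ge\ \psi\big(\varphi(z_1)-\varphi(z_0)\big)\,\|u\|^2. \tag{1}
$$
The Fourier variable $\varphi$ plays the role of a critic function. We will certify the functions
$$
\psi_{a,b}(\omega):=\min(|\omega|,b)\,\mathbf 1\{|\omega|\ge a\}.
$$

**The gain at one level.** Let $c_\sigma(e)$ be the number of open bridges that span slot $e$ in state $\sigma$. Put $\theta_e=3$ for $e\in\{1,2,R-1,R\}$ and $\theta_e=1$ otherwise, so that $\sum_e\theta_e=310$. For $g\in\mathbb R^R$, let $\|g\|_\theta:=\sum_e\theta_e|g_e|$.

**Lemma 3.5 (A block of cells).** *Let $0<\eta\le2^{-20}$. Let $g^i\in\mathbb R^R$, $i\in I$, be vectors with the same coordinate sum $\omega$. Suppose that*
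$$
|\omega|\le\frac{\eta}{256},\qquad \frac18\le|I||\omega|\le\frac14,\qquad \sum_{i\in I}\|g^i\|_\theta\le3.5\,|I||\omega|.
$$
*Put $Z(\sigma):=\sum_{i\in I}\sum_e c_{\sigma_i}(e)\,g^i_e$. Then every $u:\mathbb Z_3^I\to\mathbb C$ satisfies*
$$
\|u\|^2\le10^6\Big(\big\|(1-e^{\mathrm iZ})u\big\|^2+\eta\sum_{i\in I}\|u-u\circ S_i\|^2\Big).
$$

Applying this lemma at every level gives the main step of the proof.

**Theorem 3.6 (Switching networks).** *Let $h\ge20$ be an integer, $\eta=2^{-h}$ and $w=100(h+25)$. Let $l\ge0$, and let $a,b$ be integer powers of $2$ with*
$$
b\le2^{-l(h+10)},\qquad x:=\log_2(b/a)\in[w,2w].
$$
*Then there are a network of level $l$ and a scheme with the following properties.*

1. *The network is a simple planar graph with at most $2^{3wl}$ edges. Every capacity, and the total amount transferred by any move of the scheme, is at most $2^{15l+7}/a$.*
2. *For every $\sigma\in\Sigma$ there is a height function $f_\sigma:V\to[0,102^l]$ with $f_\sigma(z_0)=0$ and $f_\sigma(z_1)=102^l$. It changes by at most $1$ across each gap, and does not change across open bridges.*
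3. *The scheme certifies $\psi_{a,b}$, and its price is at most $10^7\cdot90^l\,x$.*

Property 2 says that a unit of mass must cross $102^l$ gaps to travel between the terminals. Property 3 says that, in any Hilbert space representation, this transfer is controlled by moves whose price grows only like $90^l$. The next result makes the second statement precise.

**Proposition 3.7 (Poincaré inequality).** *Apply Theorem 3.6 with $l=L$, $b=2^{-L(h+10)}$ and $a=2^{-w}b$. Put*
$$
\tau=1/b,\qquad \rho=4\cdot10^7\,w\,90^L\tau,\qquad T=2^{15L+7}/a,\qquad Q=10^5\rho T.
$$
*Let $\mathcal X=\Sigma\times\{-Q,\dots,2Q\}^V$. There are random pairs $(X,Y)$ and $(X^*,Y^*)$ in $\mathcal X^2$ such that:*

- *$Y$ is obtained from $X$ by at most one move of the scheme, and the expected price is at most $1$.*
- *$Y^*$ is obtained from $X^*$ by transferring $\tau$ units from $z_0$ to $z_1$.*
- *Every map $F$ from $\mathcal X$ to the unit sphere of a Hilbert space satisfies*
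$$
\mathbb E\|F(X^*)-F(Y^*)\|^2\le\rho\,\mathbb E\|F(X)-F(Y)\|^2+10^{-3}. \tag{2}
$$

To obtain Theorem 3.1, we draw many copies of the network in the plane and apply a direct sum argument. The proofs for the results in §3 are placed in §B.1–§B.4.

**Discussions.** Consider a critic that changes by $\omega$ between the terminals and does not detect bridge moves. If it may depend on all the states, it can follow the height function, and a weighted variation $\|g\|_\theta$ of about $3|\omega|$ per cell is enough. Flips are cheap, however, so the critic can be adapted to the states of only a few cells. Each remaining cell wastes $\frac23|\omega|$ of its variation, and the few adapted cells must make up the loss. The average variation therefore rises to about $\frac{11}{3}|\omega|$.

Over $L$ levels, this gives a factor $2^{\Omega(L)}$. Each level multiplies the size of the network by $2^{O(L)}$, so $n=2^{O(L^2)}$. This is the source of the exponent $\sqrt{\log n}$.

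**Related work.** We compare our result with three lines of research.

**• Relation with lower bounds for $\mathcal W_p$.** The closest work is by Andoni, Naor and Neiman [3, 4]. They embed snowflakes of arbitrary finite metrics into Wasserstein spaces over $\mathbb R^3$, and rule out constant-size sketches of $\mathcal W_2$ with constant approximation. Their bounds are at most logarithmic. The use of a dense chain of particles as a cheap wire comes from their construction. Their wires are fixed, while ours open and close with the input.

**• Relation with lower bounds for $\mathcal W_1$.** Fourier analysis was used to prove nonembeddability of $\mathcal W_1$ by Khot and Naor [12] and by Naor and Schechtman [16]. See [8] for recent bounds on grids, and [2] for sketches. Recursive replacement of edges is a standard source of distortion bounds [17], where it typically gives an additive gain per level. The passage from a Poincaré inequality to communication complexity is due to [5, 1].

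**• Relation with data-dependent methods.** Theorem 3.1 concerns summaries that must work for all pairs of measures. It does not restrict methods that are tuned to a dataset and need to separate only its typical pairs, such as [11].

## 4 Consequences for Scalable Transport

In this section, $n,\Phi,s,r,D$ are as in Theorem 3.1, and $n$ is large in terms of $p$.

**• Positive definite kernels.** No bounded kernel separates close pairs from distant ones by a constant margin.

**Corollary 4.1.** *Let $K$ be a positive definite kernel on $\mathcal P_s(\mathbb G_n)$ with $K(\mu,\mu)\le1$ for all $\mu$. Then, for an absolute constant $C$,*
$$
\min_{\mathcal{OW}_\Phi(\mu,\nu)\le r}K(\mu,\nu)\ -\max_{\mathcal{OW}_\Phi(\mu,\nu)\ge Dr}K(\mu,\nu)\ \le\ \frac{C}{\sqrt D}.
$$

**• Embeddings and Musielak formulas.** Up to a factor $2$, GSI-M is a Musielak norm of linear features. The next result allows arbitrary features, in any number.

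**Corollary 4.2.** *Suppose that $\Psi(t)/t^2$ is nonincreasing. Let $F:\mathcal P_s(\mathbb G_n)\to L_\Psi^{\hat w}$ be any map such that, for all $\mu,\nu$,*
$$
\mathcal{OW}_\Phi(\mu,\nu)\le\|F(\mu)-F(\nu)\|_{L_\Psi^{\hat w}}\le\Delta\cdot\mathcal{OW}_\Phi(\mu,\nu).
$$
*Then $\Delta\ge D/5$. In particular, this holds for embeddings into $L^q$ with $1\le q\le2$.*

**• Sketches and streams.** Suppose that the particles of $\mu$ and $\nu$ arrive in a stream.

**Corollary 4.3.** *A randomized algorithm that estimates $\mathcal{OW}_\Phi(\mu,\nu)$ within a factor less than $D$, using $k$ passes and $B$ bits of memory, has $kB\ge D/2$. Sketches that give such an estimate have $\Omega(D)$ bits.*

**• Persistence diagrams.** Because the construction is planar, it also applies in topological data analysis. It limits, for example, any attempt to improve the distortion bounds of the sliced Wasserstein kernel [7] to polylogarithmic ones for orders $p>1$.

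**Corollary 4.4.** *For fixed $p>1$, Theorem 3.1 and Corollaries 4.1–4.3 hold, with a smaller $c$, for the $p$-Wasserstein distance between persistence diagrams with at most $n$ points.*

The proofs for the results in §4 are placed in §B.5.

## 5 Conclusion

We have shown that the logarithmic approximation available for $\mathcal W_1$ has no analogue for any fixed $p>1$, or for any $N$-function of lower type $p>1$. The obstruction appears in the plane and does not depend on how the features are computed. The result is asymptotic and worst-case, and we have not optimized its constants. We do not prove a matching upper bound, and we do not treat embeddings into $L^q$ for $q>2$. It would be interesting to identify natural classes of measures that contain no deep switching networks and so admit better surrogates.

# Appendix

## A Auxiliary Results

The first lemma says that a function which is stable under flips cannot bias a sum of small independent terms by much.

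**Lemma A.1.** *Let $Y_i:\mathbb Z_3\to\mathbb R$ have mean zero and satisfy $|Y_i|\le\beta_i$. Put $Y(\sigma)=\sum_{i\in I}Y_i(\sigma_i)$ and $v=\sum_i\beta_i^2$. Then every $u:\mathbb Z_3^I\to\mathbb C$ satisfies*
$$
\|Yu\|^2\le2v\|u\|^2+\frac43\,v\sum_i\|u-u\circ S_i\|^2.
$$

*Proof.* Let $E_i$ average over coordinate $i$, and let $P_i=\mathrm{Id}-E_i$. These are commuting orthogonal projections. Since $|1-e^{2\pi\mathrm i/3}|^2=3$,
$$
A:=\sum_i\|P_iu\|^2=\frac13\sum_i\|u-u\circ S_i\|^2.
$$
Write $Yu=\sum_iY_iE_iu+\sum_iY_iP_iu$. The second sum has norm at most $\sum_i\beta_i\|P_iu\|\le\sqrt{vA}$.

The function $Y_iE_iu$ lies in the range of $P_i$. Hence, for $i\ne j$,
$$
|\langle Y_iE_iu,Y_jE_ju\rangle|=|\langle Y_iE_iP_ju,Y_jE_jP_iu\rangle|\le\beta_i\beta_j\|P_iu\|\|P_ju\|.
$$
The diagonal terms add up to at most $v\|u\|^2$, so the first sum has squared norm at most $v\|u\|^2+vA$. Therefore $\|Yu\|^2\le2v\|u\|^2+4vA$. ∎

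The second lemma is the direct sum argument of [5, 1], in the form that we need. Given a random pair $(X,Y)$, define a *background input* with $N$ coordinates as follows. Draw independent copies $(X_i,Y_i)$. Independently for each $i$, keep the pair with probability $1/2$, and replace it by $(X_i,X_i)$ or by $(Y_i,Y_i)$ with probability $1/4$ each. Alice receives the first entries and Bob the second.

**Lemma A.2.** *Let $\mathcal X$ be finite, and let $(X,Y)$ and $(X^*,Y^*)$ satisfy (2) for all unit-vector maps $F$. Suppose that a protocol has the following property for every $i\le N$ and every value $(\alpha,\beta)$ of $(X^*,Y^*)$. It accepts with probability at least $0.66$ when coordinate $i$ of a background input is overwritten by $(\alpha,\alpha)$, and with probability at most $1/3$ when it is overwritten by $(\alpha,\beta)$. Then the protocol uses at least $N/(200\rho)$ bits.*

*Proof.* Let $H^2(P,P')=\frac12\|\sqrt P-\sqrt{P'}\|_2^2$ be the squared Hellinger distance. We use two standard facts, see [5]. First, $H^2\ge\frac12\mathrm{TV}^2$. Second, if a fair bit selects one of $P,P'$, then its mutual information with the resulting sample is at least $H^2(P,P')$ bits.

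Let $C_i$ be the fair bit that decides whether pair $i$ is kept. Let $G_i$ consist of $(X_i,Y_i)$ and the fair bit that decides which replacement would be used. Let $\xi$ be the shared randomness, which we may take to be finite, and let $\Pi$ be the transcript. The $C_i$ are independent given $(G,\xi)$, so the number of bits is at least
$$
I(C;\Pi\mid G,\xi)\ge\sum_iI(C_i;\Pi\mid G,\xi).
$$

Fix $i$. Let $\Pi_{\alpha\beta}$ be the law of $(\xi,(G_j)_{j\ne i},\Pi)$ when coordinate $i$ equals $(\alpha,\beta)$. The second fact and the triangle inequality give
$$
I(C_i;\Pi\mid G,\xi)\ge\tfrac12\,\mathbb E\big[H^2(\Pi_{XY},\Pi_{XX})+H^2(\Pi_{XY},\Pi_{YY})\big]\ge\tfrac14\,\mathbb E\,H^2(\Pi_{XX},\Pi_{YY}). \tag{3}
$$

Given $G_j$, the bit $C_j$ affects the input of only one player, so it can be treated as a private coin of that player. The rectangle property of protocols then gives $\Pi_{\alpha\beta}(t)=A_\alpha(t)B_\beta(t)$ with nonnegative factors. By the inequality of arithmetic and geometric means,
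$$
\sum_t\sqrt{\Pi_{\alpha\alpha}\Pi_{\beta\beta}}\le\sum_t\frac{A_\alpha+A_\beta}{2}\sqrt{B_\alpha B_\beta}\le\frac12\sum_t\sqrt{\Pi_{\alpha\alpha}\Pi_{\alpha\beta}}+\frac12.
$$
Thus $H^2(\Pi_{\alpha\alpha},\Pi_{\beta\beta})\ge\frac12H^2(\Pi_{\alpha\alpha},\Pi_{\alpha\beta})$. For every value $(\alpha,\beta)$ of $(X^*,Y^*)$, the hypothesis and the first fact show that this is at least $\frac14(0.32)^2>0.025$.

Applying (2) to $F(\alpha)=\sqrt{\Pi_{\alpha\alpha}}$, we get $\rho\,\mathbb E\,H^2(\Pi_{XX},\Pi_{YY})\ge0.024$. By (3), each of the $N$ terms is at least $1/(200\rho)$. ∎

## B Proofs

### B.1 Proof for Lemma 3.5

Put $\gamma_\sigma(e)=3-2c_\sigma(e)$. We have $c_\sigma(e)=2$ if slot $e$ is reversed, $c_\sigma(e)=1$ if it is next to a reversed slot, and $c_\sigma(e)=0$ otherwise. As $\sigma$ ranges over $\mathbb Z_3$, this gives the following values.

| Slot $e$ | Values of $\gamma_\sigma(e)$ | Mean $\bar\gamma(e)$ | $\theta_e$ |
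|---|---|---|---|
| $3,\dots,R-2$ | $-1,1,1$ | $1/3$ | $1$ |
| $2,\ R-1$ | $-1,1,3$ | $1$ | $3$ |
| $1,\ R$ | $1,3,3$ | $7/3$ | $3$ |

In all cases, $|\gamma_\sigma(e)|\le\theta_e$ and $0\le\bar\gamma(e)\le\theta_e-\frac23$. Let $y_i(\sigma_i)=\sum_e\gamma_{\sigma_i}(e)g^i_e$, and let $\bar y_i$ be its mean. Since $\sum_e|g^i_e|\ge|\omega|$,
$$
|y_i|\le\|g^i\|_\theta,\qquad|\bar y_i|\le\|g^i\|_\theta-\tfrac23|\omega|. \tag{4}
$$

After changing all signs, we may assume $\omega>0$. Put $\Omega=|I|\omega\in[\frac18,\frac14]$. Then $2Z=3\Omega-\sum_iy_i$.

Call $i$ *small* if $\|g^i\|_\theta\le\eta$. At most $3.5\,\Omega/\eta\le|I|/50$ indices are not small. Let $Y=\sum_{i\text{ small}}(y_i-\bar y_i)$. We use the second bound in (4) for the small indices and the first bound for the others. This gives
$$
\sum_iy_i\le3.5\,\Omega-\tfrac23\cdot\tfrac{49}{50}\,\Omega+Y\le2.85\,\Omega+Y.
$$
Hence $0.15\,\Omega-Y\le2Z\le6.5\,\Omega$.

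If $Y\le\Omega/20$, then $1/160\le Z\le1$, and so $|1-e^{\mathrm iZ}|\ge1/320$. Otherwise $Y>1/160$. In both cases,
$$
1\le320^2\,|1-e^{\mathrm iZ}|^2+160^2\,Y^2.
$$

Multiply by $|u|^2$ and average. Lemma A.1 applies to $Y$ with $v=\sum_{i\text{ small}}(2\|g^i\|_\theta)^2\le4\eta$. Therefore
$$
\|u\|^2\le320^2\big\|(1-e^{\mathrm iZ})u\big\|^2+160^2\Big(8\eta\|u\|^2+\frac{16}{3}\,\eta\sum_i\|u-u\circ S_i\|^2\Big).
$$
Since $160^2\cdot8\eta\le1/2$, the term in $\|u\|^2$ can be absorbed on the left. The lemma follows. ∎

### B.2 Proof for Theorem 3.6

We use induction on $l$. We also maintain that the network has a planar drawing with both terminals on the outer face.

**Level $0$.** For each power of two $y\in[a,b]$, let $t_y=8/y$. Use the gap moves with $t=1,\dots,t_y$, each at rate $2y/t_y$. If $|\omega|\ge y$, then
$$
\frac1{t_y}\sum_{t=1}^{t_y}|1-e^{\mathrm it\omega}|^2\ge2-\frac{2\pi}{t_y|\omega|}\ge1.
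$$
For $|\omega|\ge a$, the largest $y\le\min(|\omega|,b)$ satisfies $2y\ge\psi_{a,b}(\omega)$, which gives (1). The price is at most $16(x+1)$. Properties 1 and 2 are immediate.

**The construction at level $l\ge1$.** Put
$$
a'=2^{-15}a,\qquad b'=2^{h+10}b,\qquad q=1/b',\qquad k=b'/(4a)=2^{x+h+8}.
$$
Then $b'\le2^{-(l-1)(h+10)}$, so $q$ is a positive integer. Also, $x':=\log_2(b'/a')=x+h+25\le1.01x$.

We first obtain a network $\mathcal N'$ of level $l-1$, with a scheme that certifies $\psi':=\psi_{a',b'}$ at price at most $10^7\cdot90^{l-1}x'$. If $x'\le2w$, this is the induction hypothesis. Otherwise, choose a power of two $y$ such that $\log_2(y/a')$ and $\log_2(b'/y)$ both lie in $[w,2w]$. Since $\psi'\le\psi_{a',y}+\psi_{y,b'}$, we can put the two corresponding networks in parallel and add their schemes. If they are two gaps, we merge them into one.

Now take $k$ cells of capacity $q$ in parallel, and fill each slot with a copy of $\mathcal N'$. For $0\le j\le\log_2k$, partition these cells into blocks of size $2^j$. The new scheme consists of:

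- the scheme of $\mathcal N'$ in slot $e$ of each cell, with its rates multiplied by $\theta_e/(3.49k)$;
- the bridge move on every block of every partition, at rate $10^6/(kq)$;
- the flip of each of the $k$ cells, at rate $10^6\eta/(kq)$.

**Property 1.** Draw the slots of a cell on a line, and draw its bridges alternately above and below the line. There are no crossings, and $v_0,v_R$ lie on the outer face. Filling the slots and taking parallel copies preserves this. Every bridge has an endpoint internal to its cell, so no multiple edges arise.

The bound on the number of edges is multiplied by at most $3Rk\le2^{3w}$. A new bridge move transfers at most $Rkq=R/(4a)\le2^7/a$ units, and $q$ obeys the same bound. The inherited bound is $2^{15(l-1)+7}/a'=2^{15l+7}/a$.

**Property 2.** In each cell, start from height $0$ at $v_0$. Descend by $102^{l-1}$ across each reversed slot, and ascend by $102^{l-1}$ across every other slot. There are $100$ reversed slots and $202$ others, so the final height is $102^l$.

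Reversed slots are not consecutive, and neither end slot is reversed. Hence all heights lie in $[0,102^l]$, and each open bridge spans one ascent and one descent. Inside a slot, use the height function of its subnetwork, translated and, if the slot is reversed, negated.

**Property 3: the price.** Each partition contributes $10^6$, and the flips together contribute $10^6$. The total price is at most
$$
\frac{310}{3.49}\cdot1.01\cdot10^7\cdot90^{l-1}x+10^6(x+h+10)\le89.8\cdot10^7\cdot90^{l-1}x+2\cdot10^6x\le10^7\cdot90^lx.
$$

**Property 3: the certificate.** Fix $\varphi$ and $u$, and put $\omega=\varphi(z_1)-\varphi(z_0)$. Let $g^i_e\in(-\pi,\pi]$ be the increment of $\varphi$ across slot $e$ of cell $i$. Apply (1) in each slot with all states outside that slot fixed, and then average. The schemes in the slots of cell $i$ contribute at least
$$
\frac{\Gamma_i}{3.49\,k}\,\|u\|^2,\qquad\text{where }\ \Gamma_i:=\sum_e\theta_e\,\psi'(g^i_e), \tag{5}
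$$
to the left side of (1). There is nothing to prove when $|\omega|<a$.

Suppose that $|\omega|>4b$. The triangle inequality in $\mathbb T$ gives $\Gamma_i\ge\min(|\omega|,b')-Ra'\ge3.49\,b$. Summing (5) over the $k$ cells proves (1).

Suppose now that $a\le|\omega|\le4b$. Then $q|\omega|\le\eta/256$ and $kq|\omega|\ge1/4$. So one of the partitions has blocks $I$ with
$$
\tfrac18\le|I|\,q|\omega|\le\tfrac14.
$$
We claim that the slot schemes, the flips and the bridge move of each such block contribute at least $(|I||\omega|/k)\|u\|^2$. Summing over the blocks then proves (1).

If $\sum_{i\in I}\Gamma_i\ge3.49|I||\omega|$, the claim follows from (5). Otherwise $\sum_{i\in I}\Gamma_i<1/q=b'$. In that case every increment in the block satisfies $|g^i_e|<b'$, and hence $|g^i_e|\le\psi'(g^i_e)+a'$. Since $310a'\le0.01|\omega|$, we obtain
$$
\sum_{i\in I}\|g^i\|_\theta\le3.5\,|I||\omega|<1.
$$
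For each $i\in I$, the sum $\sum_eg^i_e$ lies in $(-1,1)$ and is congruent to $\omega$ modulo $2\pi$, so it equals $\omega$.

Lemma 3.5 therefore applies to the vectors $qg^i$, with all states other than those of $I$ fixed. Its function $Z$ is congruent modulo $2\pi$ to $\langle\varphi,b_M(\sigma)\rangle$, where $M$ is the bridge move on $I$. Thus this move and the flips of $I$ contribute at least $\|u\|^2/(kq)$, which is at least $(|I||\omega|/k)\|u\|^2$. This proves the claim. ∎

### B.3 Proof for Proposition 3.7

Multiply all rates by $4\tau$, and call the new rates $\rho_M$. The scheme now certifies $4\tau\psi_{a,b}$, and its price is at most $\rho$. Every move has price at least $1$, so $\sum_M\rho_M\le\rho$.

Let $X=X^*$ be uniform on $\mathcal B=\Sigma\times\{0,\dots,Q-1\}^V$. Put $Y=MX$ with probability $\rho_M/\rho$, and $Y=X$ with the remaining probability. Put $Y^*=M^*X$, where $M^*$ transfers $\tau$ units from $z_0$ to $z_1$. The first two assertions follow.

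To prove (2), let $\tilde F$ equal $F$ on $\mathcal B$ and $0$ elsewhere on $\Sigma\times\mathbb Z^V$. Define
$$
\mathcal E(M)=\frac1{|\mathcal B|}\sum_{\alpha\in\Sigma\times\mathbb Z^V}\|\tilde F(\alpha)-\tilde F(M\alpha)\|^2.
$$
Since $\tau b=1$ and $\tau a=2^{-w}$, every $\omega\in\mathbb T$ satisfies
$$
|1-e^{\mathrm i\tau\omega}|^2\le4\tau\psi_{a,b}(\omega)+2^{-2w}.
$$
Apply (1) to each coordinate of $u_\varphi(\sigma)=\sum_m\tilde F(\sigma,m)e^{-\mathrm i\langle\varphi,m\rangle}$, and integrate over $\varphi\in\mathbb T^V$. Plancherel's identity gives
$$
\mathcal E(M^*)\le\sum_M\rho_M\,\mathcal E(M)+2^{-2w}.
$$

Each of these maps, including $M^*$, is a bijection that changes $m$ by at most $2T$ in $\ell_1$ norm. It takes at most a fraction $2T/Q$ of $\mathcal B$ out of $\mathcal B$, and brings equally many points in. Consequently,
$$
\big|\mathcal E(M)-\mathbb E\|F(X)-F(MX)\|^2\big|\le4T/Q.
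$$
The total error is at most $4T(1+\rho)/Q+2^{-2w}\le10^{-3}$. ∎

### B.4 Proof for Theorem 3.1

**Step 1: parameters.** Let $L$ be large in terms of $p$, and put
$$
D_0=\lfloor1.01^L\rfloor,\qquad\ell=102^L,\qquad J=\big\lceil(D_0\ell)^{p/(p-1)}\big\rceil,\qquad h=\big\lceil\log_2(J\ell^{10})\big\rceil.
$$
Take the network and the numbers $\tau,\rho,T,Q$ of Proposition 3.7, and put $N=200D_0\rho$. We have $h,w=O_p(L)$. Hence the size of the network and all these numbers are at most $2^{O_p(L^2)}$.

We will prove a lower bound of $D_0$ bits for approximation factor $D_0$, with grid side and number of particles at most $2^{O_p(L^2)}$. The theorem follows by taking $L$ to be a small multiple of $\sqrt{\log n}$.

**Step 2: drawing the network.** We use visibility representations [19]. Every simple planar graph on $V$ can be drawn in an integer grid of side $O(|V|)$ so that:

- the vertices are disjoint horizontal segments;
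- each edge is a vertical segment that joins its two vertices, and whose interior meets no other segment.

Dilate this drawing by $4\ell$. From each edge, remove an open subsegment that starts at distance $\ell$ above its lower end. The removed length is $1$ for a gap and $\ell$ for a bridge. What remains has one connected component for each vertex $v$, which we call its *track*. Choose a lattice point on the horizontal segment of $v$ as its *hub*.

The route between the hubs of two adjacent vertices has length at most some $\Lambda=O(\ell|V|)$. Let $U$ be the least multiple of $J$ with $U^{p-1}\ge\Lambda D_0^p$. All particles will lie in $U^{-1}\mathbb Z^2$. A final dilation by $U$ puts them on the integer grid and multiplies all OW distances by $U$.

We represent a configuration $(\sigma,m)\in\mathcal X$ by particles as follows.

- Every point of $U^{-1}\mathbb Z^2$ on a track receives $3Q$ particles, except that the hub of $v$ receives $3Q+m(v)$.
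- An open bridge of capacity $q$ receives $q$ particles at each of the $J-1$ points that divide its removed segment into $J$ equal parts.
- For a closed bridge, these $(J-1)q$ particles are placed at the lower endpoint of the removed segment.

Place $N$ copies of the drawing, and one additional point, at mutual distances at least $\ell$. Let $A=2^{O_p(L^2)}$ be an integer upper bound for the total number of particles in the $N$ copies. Nothing so far depends on $\Phi$.

Define $\kappa$ by $\Phi(\kappa)=A$, and put $\tilde\Phi(t)=\Phi(\kappa t)/A$. Since $\Phi$ has lower type $p$,
$$
\tilde\Phi(t)\le t^p\quad(t\le1),\qquad\tilde\Phi(t)\ge t\quad(t\ge1). \tag{6}
$$
In Steps 3–5 we assume that
$$
\tilde\Phi(t)\le t^{10}\qquad\text{for }t\in\{D_0,\,D_0\ell\}. \tag{7}
$$

Put $s=A\tau\ell$. An element of $\mathcal X^N$ determines the particles in the $N$ copies. Place enough particles at the additional point to reach a total of $s$, and give each particle mass $1/s$. Alice and Bob can each carry out this encoding without communication.

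**Step 3: moves are cheap.** Charge $\tilde\Phi(D_0t)$ for moving one particle through distance $t$. We claim that every move of the scheme is realized by a transport plan with total charge at most $10^3D_0^{10}$ times its price.

To send one unit from a hub to an adjacent hub, advance one particle from each occupied point of the route to the next. A point on a track sends at most $T\le Q$ particles during a move, and a point on an open bridge of capacity $q$ sends at most $q$. So no point sends more particles than it holds, and this defines a transport plan. By (6) and (7), the charges per unit are as follows.

- Along the tracks, the charge is at most $\Lambda U(D_0/U)^p\le1$.
- Across an open bridge, it is at most $J(D_0\ell/J)^p\le1$.
- Across a gap, it is at most $D_0^{10}$.

Thus a gap move is charged at most $(1+D_0^{10})t$, and a bridge move at most $2R\sum_{i\in I}q_i$. A flip moves at most $RJq$ particles, each through distance at most $\ell$. Its charge is at most $RJq(D_0\ell)^{10}\le RD_0^{10}q/\eta$. This proves the claim.

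Consider a background input in which one coordinate is overwritten by a pair $(\alpha,\alpha)$. Each copy undergoes at most one move. By Markov's inequality, the total price is at most $100N$ with probability at least $0.99$. On this event, combining the plans of the copies gives a coupling $\pi$ with
$$
\sum\pi\,\Phi(\kappa D_0d)\le\frac As\cdot10^5D_0^{10}N=8\cdot10^{14}\,w\,D_0^{11}\Big(\frac{90}{102}\Big)^L\le1.
$$
The last inequality holds for large $L$, because $1.01^{11}\cdot90/102<0.99$ and $w=O_p(L)$. Hence, with probability at least $0.99$,
$$
\mathcal{OW}_\Phi(\mu,\nu)\le\frac1{\kappa D_0}. \tag{8}
$$

**Step 4: the terminal transfer is expensive.** Suppose that coordinate $i$ is a value of $(X^*,Y^*)$. The two configurations in copy $i$ then have the same state $\sigma$. Define $f$ on the two supports as follows. In copy $i$, it equals $f_\sigma(v)$ on the track of $v$, and on an open bridge it equals the common height of the two ends. Everywhere else, it is $0$. We claim that all support points $x,y$ satisfy
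$$
|f(x)-f(y)|\le\tilde\Phi\big(d(x,y)\big). \tag{9}
$$

If $d(x,y)\ge\ell$, this follows from $0\le f\le\ell$ and (6). So let $d(x,y)<\ell$. We may assume that both points lie in copy $i$.

The drawing lies on a grid of mesh $4\ell$, and every removed segment is at distance at least $\ell$ from the nodes of that grid. If $x,y$ do not lie on a common edge of that grid, they are both at distance less than $\ell$ from a common node, and so lie on the same track. If they lie on a common edge, then $f(x)\ne f(y)$ is possible only when a gap or a closed bridge separates them. A closed bridge would force $d(x,y)\ge\ell$. For a gap, we have $d(x,y)\ge1$ and $|f(x)-f(y)|\le1$. This proves (9).

Every coupling $\pi$ therefore satisfies
$$
\sum\pi\,\Phi(\kappa d)\ge A\Big|\int f\,d\mu-\int f\,d\nu\Big|=\frac{A\tau\ell}{s}=1.
$$
Since $\Phi$ is strictly increasing, it follows that
$$
\mathcal{OW}_\Phi(\mu,\nu)\ge\frac1\kappa. \tag{10}
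$$

**Step 5: the direct sum.** A protocol that distinguishes (8) from (10) satisfies the hypothesis of Lemma A.2, since $0.99\cdot\frac23=0.66$. It therefore uses at least $N/(200\rho)=D_0$ bits.

**Step 6: fast growth.** Suppose that (7) fails. Then $\Phi(\kappa t)>At^{10}$ for some $t\in\{D_0,D_0\ell\}$. In this case the classical construction for $\ell_\infty$ [5] is enough.

Let $\mathcal X=\{0,\dots,t^2\}$ and $(X^*,Y^*)=(0,t^2)$. Let $(X,Y)=(j,j+1)$, with $j$ uniform on $\{0,\dots,t^2-1\}$. The triangle and Cauchy–Schwarz inequalities give (2) with $t^4$ in place of $\rho$. Take $N'=200D_0t^4$ coordinates, and note that $N'\le t^{10}$ for large $L$.

Represent each coordinate by one particle on its own horizontal row, with the rows $t^2$ apart. Complete to $s=At^{10}$ particles at a point whose distance from all the rows is at least $t^2$.

If every coordinate differs by at most $1$, the obvious coupling has $\sum\pi\,\Phi(\kappa d)\le N'A/s\le1$. Hence $\mathcal{OW}_\Phi\le1/\kappa$.

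If some coordinate equals $(0,t^2)$, then one particle of $\mu$ is at distance at least $t^2$ from the support of $\nu$. Every coupling then has $\sum\pi\,\Phi(\kappa d/t)\ge\Phi(\kappa t)/s>1$. Hence $\mathcal{OW}_\Phi\ge t/\kappa\ge D_0/\kappa$.

Lemma A.2 again gives a lower bound of $D_0$ bits. In both constructions, the grid side and $s$ are at most $2^{O_p(L^2)}$. ∎

### B.5 Proofs for Corollaries 4.1–4.4

**Corollary 4.1.** Let $\delta>0$ be the difference in the statement, and write $K(\mu,\nu)=\langle F(\mu),F(\nu)\rangle$. Alice and Bob complete their vectors to unit vectors, using two new orthogonal directions. A shared random hyperplane separates these vectors with probability $\arccos(K(\mu,\nu))/\pi$, see [6]. The two cases of Theorem 3.1 give probabilities that differ by at least $\delta/\pi$. So $O(\delta^{-2})$ sign bits distinguish them, and $\delta=O(D^{-1/2})$. ∎

**Corollary 4.2.** The function $y\mapsto\Psi(\sqrt y)$ is nondecreasing, and $\Psi(\sqrt y)/y$ is nonincreasing. It is therefore within a factor $2$ of its least concave majorant. That majorant is a nonnegative mixture of the functions $y$ and $\min(y,\beta)$, $\beta>0$. Each $\min(y,\beta)$ is within a factor $2$ of $\beta(1-e^{-y/\beta})$. Hence there is a conditionally negative definite function $\chi$ on $\mathbb R$ with
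$$
\Psi(|t|)\le\chi(t)\le4\Psi(|t|).
$$
By Schoenberg's theorem, the kernel
$$
K(\mu,\nu)=\exp\Big(-\int\hat w\,\chi\Big(\frac{F(\mu)-F(\nu)}{\Delta r}\Big)\,d\lambda\Big)
$$
is positive definite. It is at least $e^{-4}$ when $\mathcal{OW}_\Phi\le r$. If $\Delta<D/5$, the convexity of $\Psi$ shows that it is at most $e^{-5}$ when $\mathcal{OW}_\Phi\ge Dr$. For large $n$, this contradicts Corollary 4.1. ∎

**Corollary 4.3.** Alice feeds her particles to the algorithm and Bob feeds his, and they exchange the memory state in each pass. This is a protocol with at most $2kB$ bits, and an estimate within a factor less than $D$ decides the promise problem. For sketches, Alice sends her sketch to Bob. ∎

**Corollary 4.4.** Take $\Phi(t)=t^p$. Translate the grid so far above the diagonal that matching any point to the diagonal costs more than any perfect matching within the grid. The $s$ particles of a measure then form a persistence diagram. With the usual $\ell_\infty$ ground metric, the $p$-Wasserstein distance between two such diagrams lies between $\frac12s^{1/p}\mathcal W_p$ and $s^{1/p}\mathcal W_p$. So Theorem 3.1 holds for diagrams with $D/2$ in place of $D$, and the proofs of Corollaries 4.1–4.3 apply without change. ∎
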